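# Long Adaptive Filters with Error Nonlinearities and Colored Inputs: Exact Steady State and the Failure of the Gaussian Assumption

Claude

*Autonomous unpublished manuscript*

The standard steady-state formula for adaptive filters with error nonlinearities assumes that the a priori error of a long filter is Gaussian. This paper determines the actual steady-state law of that error for a tapped delay line whose length $M$ tends to infinity. The step size is $\gamma/M$, capped at rare regressors of large norm. The input is a unit-power linear process with a summable filter, a positive spectrum, and a finite fourth moment. The noise is i.i.d., symmetric, and satisfies a Poincaré inequality. The nonlinearity is odd and nondecreasing, is strictly increasing after averaging over the noise, and has Lipschitz constant below $2/\gamma$.

The limiting error is the output of a nonlinear feedback loop driven by the noise and by a Gaussian process. It is uniquely determined by a conservation law: the a priori and a posteriori errors have the same power spectrum. For white input, the Gaussian assumption and the standard formula are exact in the limit. For every colored input in the class, both fail for unbounded sublinear nonlinearities in suitable impulsive noise. The formula can then underestimate the mean-square error by a factor that grows without bound with the input correlation.

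**Keywords and phrases:** adaptive filter, error nonlinearity, energy conservation, tapped delay line, colored input, steady-state analysis.

## 1. INTRODUCTION

The LMS algorithm is commonly adapted to non-Gaussian noise by passing its error through a nonlinearity $f$. Table 1 shows some choices to which this paper applies.

TABLE 1: Examples of $f$.

| Algorithm | $f(e)$ |
|---|---|
| LMS | $e$ |
| Saturation | $\int_0^e \exp(-t^2/2)\,dt$ |
| Huber (noise with full support) | $\max\{-1,\min\{e,1\}\}$ |
| Regularized least mean $p$-power, $1<p<2$ | $e(1+e^2)^{(p-2)/2}$ |

Al-Naffouri and Sayed [1] derived one equation for the steady-state variance $S$ of the a priori error of all such filters. Let $v$ be the noise, and let $\gamma$ be the step size times the trace of the input covariance. Their equation (54) reads

$$2E[zf(z+v)]=\gamma E[f^2(z+v)],\qquad z\sim N(0,S)\text{ independent of }v. \tag{1}$$

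They proposed it for inputs of any color and used it to derive an optimum nonlinearity. Its main premise is their assumption (AG), that the a priori error of a long filter is Gaussian.

In a tapped delay line, however, the regressor and the weights are built from the same input samples, so the usual central limit theorem does not apply. Earlier work bearing on this difficulty falls into three groups.

*I. Analyses that postulate the error distribution.* A Gaussian error is assumed in [1, 2, 3, 4]. The energy relation [5] used in [1, 2] is exact, but it supplies only one scalar equation, which cannot determine a distribution.

*II. Rigorous analyses in other regimes.* Exact moment recursions are available for short LMS filters [6, 7]. Gaussian limits are known when the step size vanishes at fixed length [8]. High-dimensional limits with general losses are known for independent data vectors [9, 10, 11].

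*III. Long delay lines with linear updates.* Clarkson and White [12] approximated LMS by a time-invariant feedback loop. Butterweck [13] developed an approximate wave theory of long LMS filters, and Rupp [14] studied long LMS filters with linearly filtered inputs.

To our knowledge, these studies do not decide whether (1) holds for a nonlinear update on a long delay line with colored input and fixed $\gamma$.

### 1.1. The approach of this paper

We derive the error distribution, without assuming independent regressors or linearizing $f$. All results are subject to the assumptions of Section 2.

(1) Section 2 introduces a limit model in which energy is conserved at each frequency, and shows that it has at most one solution.

(2) Section 3 shows that the filter has a steady state, with moment bounds that are uniform in its length.

(3) Section 4 proves the main result: the steady state converges to the limit model. For white input this gives (AG) and (1).

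(4) Section 5 shows that, for an input with correlations $r_k$ and for $\gamma\le1$, suitable nonlinearities and noises make the true error exceed the root of (1) by any factor smaller than $1+\gamma(2-\gamma)\sum_{k\ge1}r_k^2$.

### 1.2. Notation

Data are real and $\jmath=\sqrt{-1}$. Regressors are row vectors. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random $n$-vector or $n\times n$ matrix, put

$$\langle \mathbf A\rangle_q=\Big(\frac1n E\sum|\text{entries of }\mathbf A|^q\Big)^{1/q}.$$

Constants $C$ may change from line to line and do not depend on $M$ or on time.

We use two standard facts about smooth functions of a standard Gaussian vector $\boldsymbol\xi$ [15]. The first also holds for locally Lipschitz functions.

**(G1)** $E|F-EF|^q\le C\,E\|\nabla F\|^q$ for $q=2,4$.

**(G2)** $\operatorname{Cov}(F,G)=\int_0^1E[\nabla F(\boldsymbol\xi_t)\cdot\nabla G(\boldsymbol\xi)]\,dt$, where $\boldsymbol\xi_t=t\boldsymbol\xi+\sqrt{1-t^2}\,\boldsymbol\xi^*$ and $\boldsymbol\xi^*$ is an independent copy of $\boldsymbol\xi$.

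## 2. DELAY-LINE FILTERS WITH ERROR NONLINEARITIES

Let $\mathbf u_i=[x(i),\dots,x(i-M+1)]$ and $d(i)=\mathbf u_i\mathbf w^o+v(i)$. The filter is

$$\mathbf w_{i+1}=\mathbf w_i+\mu_i f(e(i))\mathbf u_i^T,\qquad e(i)=d(i)-\mathbf u_i\mathbf w_i,\qquad \mu_i=\min\Big\{\frac{\gamma}{M},\frac{\bar\gamma}{\|\mathbf u_i\|^2}\Big\}. \tag{2}$$

The vectors $\mathbf w^o$ and $\mathbf w_0$ are deterministic. Write $\tilde{\mathbf w}_i=\mathbf w^o-\mathbf w_i$. The a priori error is $e_a(i)=\mathbf u_i\tilde{\mathbf w}_i$, so that $e=e_a+v$. We make three assumptions.

**(AX)** The input is $x(i)=\sum_{k\ge0}h_k\epsilon(i-k)$, where $\sum|h_k|<\infty$ and the $\epsilon(i)$ are i.i.d. with zero mean and finite fourth moment. Its correlations $r_k$ satisfy $r_0=1$, and its spectrum $\Phi(\omega)$ is everywhere positive.

**(AN)** The noise is i.i.d., symmetric, and independent of the $\epsilon(i)$. It satisfies a Poincaré inequality: $\operatorname{Var}F(v)\le C\,E[F'(v)^2]$ for all smooth $F$.

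**(AF)** The function $f$ is odd, nondecreasing, and $\beta$-Lipschitz, with $0<\gamma<\bar\gamma<2/\beta$. The function $\bar f(a)=Ef(a+v)$ is strictly increasing.

Assumption (AN) covers Gaussian, Laplacian, and uniform noise, and finite mixtures of zero-mean Gaussian densities [16]. It implies that all moments of $v$ are finite.

We will need a bound on sample correlations. Let $y=h*\epsilon$ and $y'=h'*\epsilon'$, where the pairs $(\epsilon(i),\epsilon'(i))$ are i.i.d. and centered. The products $\epsilon(i-l)\epsilon'(j-l)$ are uncorrelated as $l$ varies. The triangle inequality over the taps therefore gives

$$\operatorname{Var}\sum_{l=0}^{L-1}y(i-l)y'(j-l)\le L\,\|h\|_{\ell^1}^2\|h'\|_{\ell^1}^2\|\epsilon\|_{L^4}^2\|\epsilon'\|_{L^4}^2. \tag{3}$$

Put $\theta_i=\|\mathbf u_i\|^2/M$ and $\gamma_i=M\mu_i$. By (3), $\theta_i\to1$ in mean square as $M\to\infty$, so the cap in (2) acts with vanishing probability. Its purpose is to ensure that $\gamma_i\theta_i\le\bar\gamma$ at every step.

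### 2.1. A spectral energy conservation relation

The limit model consists of the equations

$$e_a(i)=g(i)-\gamma\sum_{k\ge1}r_kf(e(i-k)),\qquad e=e_a+v,\qquad e_p=e_a-\gamma f(e), \tag{4}$$

$$E[e_a(i)e_a(i-k)]=E[e_p(i)e_p(i-k)]\qquad\text{for all }k. \tag{5}$$

A *solution* is a jointly stationary, finite-variance triple $(g,v,e_a)$ that satisfies them, in which $g$ is a zero-mean Gaussian process independent of the noise $v$. The spectrum of $g$ is the unknown.

The process $e_p$ is the limiting a posteriori error. The case $k=0$ of (5) is the energy balance of [1]. The full relation says that $e_a$ and $e_p$ have equal spectra.

Let $R(z)=\sum_{k\ge1}r_kz^{-k}$ and $H=R/(1+R)$. On the unit circle,

$$\operatorname{Re}(1+R)=\frac{1+\Phi}{2},\qquad 1-|H|^2=\frac{\Phi}{|1+R|^2}>0.$$

By the minimum principle and Wiener's lemma, $(1+R)^{-1}$ is a causal summable filter. The filter $H$ is strictly causal and summable, with $\max|H|<1$. The first equation of (4) is equivalent to

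$$e_a=\zeta+He_p,\qquad \zeta=(1+R)^{-1}g. \tag{6}$$

The map $a\mapsto a-\gamma f(a+v)$ is 1-Lipschitz. For given $(\zeta,v)$, equation (6) is thus a mean-square contraction and has a unique jointly stationary solution. Iteration from zero shows that $e_a(i)$ is a function of $\zeta$ and of the noise before time $i$.

### 2.2. Uniqueness

Let $\Delta=(1-|H|^2)^{1/2}$. Define an incoming wave $y=\Delta^{-1}\zeta$ and an outgoing wave $o$ by

$$\begin{bmatrix}e_a\\ o\end{bmatrix}=\begin{bmatrix}H&\Delta\\ \Delta&-H^*\end{bmatrix}\begin{bmatrix}e_p\\ y\end{bmatrix}. \tag{7}$$

The matrix is unitary at every frequency. Hence (5) holds exactly when $y$ and $o$ have the same spectral measure.

Jointly stationary centered processes $X,X'$ with spectral measures $\sigma,\sigma'$ satisfy

$$E(X-X')^2\ge\int\big(\sqrt{d\sigma}-\sqrt{d\sigma'}\big)^2,$$

by the Cauchy–Schwarz inequality for the cross-spectrum. Two Gaussian processes can be coupled to give equality: obtain both by zero-phase filtering of one Gaussian process with spectral measure $\sigma+\sigma'$. This coupling is that of Gray, Neuhoff, and Shields [17].

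Take two solutions. Couple their incoming waves in this way, give them the same independent noise, and denote differences by $\delta$. Each outgoing wave has the spectrum of its incoming wave, so $E(\delta o)^2\ge E(\delta y)^2$. By (7) and (AF),

$$0\ge E(\delta e_a)^2-E(\delta e_p)^2\ge\gamma(2-\gamma\beta)\,E\big[(e_a-e_a')(\bar f(e_a)-\bar f(e_a'))\big].$$

Since $\bar f$ is strictly increasing, $e_a=e_a'$, and hence $g=g'$. Thus (4)–(5) has at most one solution in law.

## 3. MEAN-SQUARE STABILITY

### 3.1. Moment bounds

Start from $\tilde{\mathbf w}_0=0$, condition on the input, and fix a row vector $\mathbf c$. The variable $F=\mathbf c\tilde{\mathbf w}_i$ is an odd function of the noise, so its conditional mean is zero.

Suppose first that $f$ is smooth, and write $f_j'=f'(e(j))$. The gradients $\mathbf y_j$ of $F$ with respect to $\tilde{\mathbf w}_j$ satisfy

$$\mathbf y_i=\mathbf c^T,\qquad \mathbf y_j=(\mathbf I-\mu_jf_j'\mathbf u_j^T\mathbf u_j)\mathbf y_{j+1},\qquad \frac{\partial F}{\partial v(j)}=-\mu_jf_j'\mathbf u_j\mathbf y_{j+1}.$$

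Consequently,

$$\|\mathbf y_j\|^2\le\|\mathbf y_{j+1}\|^2-(2-\bar\gamma\beta)\mu_jf_j'(\mathbf u_j\mathbf y_{j+1})^2.$$

Summing over $j$ gives $\|\nabla_vF\|^2\le C\gamma\|\mathbf c\|^2/M$. The Poincaré inequality extends to product measures with the same constant. Applying it to $F$ and $F^2$ gives $E[F^4\mid x]\le C\gamma^2\|\mathbf c\|^4/M^2$.

Taking $\mathbf c=\mathbf u_i$, and then the coordinate vectors, we obtain

$$E[e_a^4(i)]\le C\gamma^2,\qquad E\|\tilde{\mathbf w}_i\|^4\le C\gamma^2. \tag{8}$$

By smoothing, (8) holds with the same constant for every odd, nondecreasing, $\beta$-Lipschitz nonlinearity.

### 3.2. Comparing two filters

Run a second filter on the same data, with a nonlinearity $\hat f$ such that $|f(e)-\hat f(e)|\le\eta(1+|e|)$, where $\eta\le1$. Suppose that both a priori errors have bounded fourth moments. Suppose also that the two states at time $i$, together with the input, are independent of $v(i)$.

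Let $\boldsymbol\delta_i$ be the difference of the weight errors, and let $\rho_i=f(e(i))-\hat f(\hat e(i))$. Then

$$M\|\boldsymbol\delta_{i+1}\|^2=M\|\boldsymbol\delta_i\|^2-2\gamma_i(e_a(i)-\hat e_a(i))\rho_i+\gamma_i^2\theta_i\rho_i^2.$$

Using (AF), taking expectations, and summing, we get

$$(2-\bar\gamma\beta)\sum_{i=0}^{n-1}E\big[\gamma_i(e_a(i)-\hat e_a(i))(\bar f(e_a(i))-\bar f(\hat e_a(i)))\big]\le M\,E\|\boldsymbol\delta_0\|^2+C\eta n. \tag{9}$$

The integrand is nonnegative. For each $K$, it is bounded away from zero on the set where $|e_a|,|\hat e_a|,\theta_i\le K$ and $|e_a-\hat e_a|\ge1/K$. Given the fourth-moment bounds, a small value of its expectation therefore forces a small value of $E(e_a-\hat e_a)^2$. The same holds for time averages.

### 3.3. Existence of the steady state

Extend the solution with $\tilde{\mathbf w}_0=0$ by zero to negative times. Shift it, together with the data, by a time chosen uniformly from $\{0,\dots,n-1\}$. By (8), the resulting laws are tight as $n\to\infty$.

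Any limit point is a stationary solution of (2) that satisfies (8). The noise from time $i$ onward remains independent of the input, the earlier noise, and the states up to time $i$.

Now run the filter on the same data from any $\mathbf w_0$. Each update is nonexpansive, so this filter stays within $\|\tilde{\mathbf w}_0\|$ of the solution started from zero error. Its fourth moments are thus bounded for fixed $M$. Comparing it with the stationary solution by (9), with $\eta=0$, proves the following result.

**Theorem 1 (stability).** *Assume (AX), (AN), and (AF). For every $M$, the filter (2) has a stationary solution satisfying (8), with $C$ independent of $M$. From any initial weights, the a priori error approaches that of the stationary solution in mean square.*

## 4. STEADY-STATE BEHAVIOR

By quantile transformation we may write $v(i)=\psi_0(\xi(i))$ and $\epsilon(i)=\chi_0(\xi'(i))$. Here $\xi$ and $\xi'$ are independent sequences of i.i.d. standard Gaussian variables, and $\psi_0$ is odd. We include these sequences among the data in Section 3.3.

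For the stationary filter of length $M$, define $e_p=e_a-\gamma f(e)$ and $\zeta=e_a-He_p$. Fix $K$ and $\mathbf c,\mathbf c'\in\mathbb R^{K+1}$, and put

$$A_i=\sum_{k=0}^Kc_k\zeta(i+k),\qquad B_i=\sum_{k=0}^Kc_k'\xi(i+k).$$

We will prove that, as $M\to\infty$,

$$E\,e^{\jmath(A_i+B_i)}-e^{-(EA_i^2+\|\mathbf c'\|^2)/2}\to0, \tag{10}$$

$$E[e_a(i)e_a(i-K)-e_p(i)e_p(i-K)]\to0. \tag{11}$$

These two statements suffice. By (8), the steady-state laws are tight, and second moments converge along every convergent subsequence. In any limit, (10) makes $\zeta$ a centered Gaussian process independent of the noise, and (11) gives (5). Section 2.2 then identifies the limit.

### 4.1. Reduction to a smooth finite system

The expressions in (10) and (11) do not depend on $i$. We may therefore average them over $0\le i<n$, where $n=\tau M$ and $\tau$ is a large fixed integer. The averages change little under perturbations of $e_a,e_p,\zeta$ that are small in $\langle\cdot\rangle_2$.

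*The nonlinearity and the initial state.* Choose a smooth odd $\hat f$ as in Section 3.2, with $0<\inf\hat f'\le\sup\hat f'\le\beta$ and with $\hat f''$ bounded. A mollification of $f$, mixed with a small proportion of $\beta e$, has these properties.

Start the filter with nonlinearity $\hat f$ from zero error. By (8) and (9), $\langle\mathbf e_a-\hat{\mathbf e}_a\rangle_2$ is arbitrarily small, uniformly in $M$, once $\eta$ is small and $\tau$ is large.

*The feedback form.* We next use a matrix version of the feedback structure of Rupp and Sayed [5]. Let $\mathbf U$ have rows $\mathbf u_0,\dots,\mathbf u_{n-1}$. Let $\mathbf N$ be the lower triangular part of $\mathbf U\mathbf U^T/M$, with its diagonal halved.

Since $\mathbf N+\mathbf N^T\succeq0$, we have $\|(s\mathbf I+\mathbf N)^{-1}\|\le1/\operatorname{Re}s$ for $\operatorname{Re}s>0$. Set

$$\mathbf T=\mathbf I-(\tfrac12\mathbf I+\mathbf N)^{-1}.$$

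Direct multiplication gives

$$\mathbf I-\mathbf T^T\mathbf T=(\tfrac12\mathbf I+\mathbf N)^{-T}\,\frac{\mathbf U\mathbf U^T}{M}\,(\tfrac12\mathbf I+\mathbf N)^{-1}. \tag{12}$$

Thus $\|\mathbf T\|\le1$, and the matrix in (12) has rank at most $M$.

Let $b(i)=\gamma_i\hat f(\hat e(i))$. Summing the updates shows that $(\tfrac12\mathbf I-\mathbf N)\mathbf b$ has entries $\hat e_a(i)+\tfrac12(1-\theta_i)b(i)$. Also,

$$(\tfrac12\mathbf I-\mathbf N)\mathbf b=\mathbf T\big[(\tfrac12\mathbf I-\mathbf N)\mathbf b-\mathbf b\big].$$

Both $\gamma_i(1-\theta_i)$ and $\gamma_i-\gamma$ are bounded and tend to zero in probability. By (8),

$$\big\langle\hat{\mathbf e}_a-\mathbf T[\hat{\mathbf e}_a-\gamma\hat f(\hat{\mathbf e}_a+\mathbf v)]\big\rangle_2\to0. \tag{13}$$

*The noise.* Approximate $\psi_0$ in Gaussian mean square by a smooth odd $\psi$ with bounded first and second derivatives. Put $\varphi(a,\xi)=a-\gamma\hat f(a+\psi(\xi))$. This function is odd, has bounded first and second derivatives, and satisfies $|\partial_a\varphi|\le\lambda<1$, with $\lambda$ independent of $\psi$.

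Consider the system

$$\mathbf a=\mathbf T\mathbf p,\qquad \mathbf p=\varphi(\mathbf a,\boldsymbol\xi), \tag{14}$$

where $\varphi$ acts entrywise. For any matrix $\mathbf T$ of norm at most one, its solution is unique, smooth, odd, and $C$-Lipschitz in $\boldsymbol\xi$.

Let $E_\xi$ denote expectation with the input fixed, and let primes refer to a second such matrix. By (G1) and the identity $\mathbf a-\mathbf a'=\mathbf T(\mathbf p-\mathbf p')+(\mathbf T-\mathbf T')\mathbf p'$,

$$E_\xi[\mathbf p\mathbf p^T]\preceq C\mathbf I,\qquad E_\xi\|\mathbf a-\mathbf a'\|^2\le C\|\mathbf T-\mathbf T'\|_F^2. \tag{15}$$

These constants do not depend on $\tau$ or on the input. By (13),

$$(1-\lambda)\langle\hat{\mathbf e}_a-\mathbf a\rangle_2\le\gamma\beta\|\psi(\xi)-\psi_0(\xi)\|_{L^2}+o(1).$$

*The input.* Approximate $\epsilon$ in $L^4$ by a centered, bounded, Lipschitz function $\epsilon'$ of $\xi'$. Approximate $h$ in $\ell^1$ by a finite sequence $h'$, scaled to preserve unit input power. Applying (3) to the differences, and bounding their means directly, gives

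$$\langle\mathbf T-\mathbf T'\rangle_2\le4\langle\mathbf N-\mathbf N'\rangle_2\le C\sqrt\tau\,\big(\|h-h'\|_{\ell^1}+\|\epsilon-\epsilon'\|_{L^4}\big).$$

By (15), the solution of (14) changes arbitrarily little. The frequency response $H$ also changes uniformly little.

We choose $\hat f$ first, then $\psi$, then $\tau$, and then the approximating input. It remains to verify the averaged forms of (10) and (11) for (14), up to errors that vanish as $\tau\to\infty$. In Sections 4.2–4.6, therefore, $h$ is finite and $\epsilon$ is a bounded Lipschitz function of $\xi'$. Constants may depend on all these choices unless stated otherwise.

Indices are now taken modulo $n$. Let $\mathbf Z$ be the cyclic delay matrix, and let $H_k$ be the impulse response of $H$. Define

$$\mathbf H=\sum_kH_k\mathbf Z^k,\qquad \mathbf K=\mathbf T-\mathbf H,\qquad \boldsymbol\zeta=\mathbf a-\mathbf H\mathbf p=\mathbf K\mathbf p.$$

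Because $H$ is summable, the use of cyclic indices introduces only an $o(1)$ error.

### 4.2. The delay line spreads every impulse

Call a sequence of random matrices *bounded* if their operator norms are at most a constant, and *diffuse* if $\langle\mathbf A\rangle_4\to0$.

For bounded matrices, $\langle\mathbf A\rangle_4^2\le C\langle\mathbf A\rangle_2$. Diffuseness is therefore preserved by bounded perturbations that vanish in $\langle\cdot\rangle_2$. It is also preserved under multiplication by $\mathbf Z$ or by a bounded diagonal matrix.

Let each $\mathbf C_k$ be a fixed power of $\mathbf Z$ times a bounded deterministic diagonal matrix. We show that, for every $m\ge1$,

$$\mathbf K\mathbf C_1\mathbf K\cdots\mathbf C_{m-1}\mathbf K\quad\text{is diffuse.} \tag{16}$$

Put $\mathbf N_0=E\mathbf N$, which is banded. The matrix $\mathbf I-(\tfrac12\mathbf I+\mathbf N_0)^{-1}$ is the triangular Toeplitz matrix of $H$, so it differs from $\mathbf H$ by $o(1)$ in $\langle\cdot\rangle_2$. We may also delete the finitely many wrap-around entries of each $\mathbf C_k$, which makes it banded. Hence it suffices to show that $\mathbf W(1/2)$ is diffuse, where

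$$\mathbf W(s)=\mathbf G(s)\mathbf C_1\cdots\mathbf C_{m-1}\mathbf G(s),\qquad \mathbf G(s)=(s\mathbf I+\mathbf N_0)^{-1}-(s\mathbf I+\mathbf N)^{-1}.$$

#### 4.2.1 Polynomials

The following count is of the kind used for random Toeplitz matrices [18]. Let $\mathbf P$ be a product of $L$ factors. Suppose that $q$ of them equal $\mathbf N$ and that the others are among $\mathbf N_0$ and the $\mathbf C_k$. Expanding $x$ in terms of $\epsilon$ gives

$$P_{ij}=M^{-q}\sum_{t,t'}\kappa_{ij}(t,t')\prod_{l=1}^q\epsilon(t_l)\epsilon(t_l'). \tag{17}$$

The $2q$ time indices range over an interval of length at most $CM$.

Fix $i$, $(t,t')$, the taps of $h$ that are used, and the diagonals used in the banded factors. All intermediate indices, and $j$, are then determined. Therefore $\sum_j|\kappa_{ij}(t,t')|\le C^L$. Since $\mathbf N$ is lower triangular, a nonzero coefficient also requires

$$t_l-t_l'\ge-C\ \text{ for every }l,\qquad \Big|\sum_l(t_l-t_l')-(i-j)\Big|\le CL. \tag{18}$$

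In $\sum_jEP_{ij}^2$, a term vanishes if some time occurs only once among its $4q$ indices. Patterns with fewer than $2q$ distinct times contribute $O(1/M)$. The remaining patterns are pairings, and there are at most $(4q)^{2q}$ of them. Thus

$$\limsup_{M\to\infty}\langle\mathbf P\rangle_2\le(CL)^L. \tag{19}$$

Next, suppose that $q\ge1$ and that the $q$ random factors equal $\mathbf N-\mathbf N_0$. Then (17) and (18) hold with each $\epsilon(t_l)\epsilon(t_l')$ centered. We claim that $\mathbf P$ is diffuse.

The sum $\sum_jEP_{ij}^4$ contains four copies of (17) and has prefactor $M^{-4q}$. Up to $O(1/M)$, only pairings contribute, and each has $4q$ free times. It is enough to find, for each contributing pairing, a nonzero linear form in these times that is confined to a bounded range.

By (18), the four forms $\sum_l(t_l-t_l')$, one from each copy, differ by bounded amounts. If two of them are different forms, their difference serves.

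Otherwise all four are identical. Each free time occurs in at most two copies, so the common form is zero. The first condition in (18) then bounds $|t_1-t_1'|$. This is a nonzero form unless $t_1$ is paired with $t_1'$. In that case the term contains the independent centered factor $\epsilon(t_1)^2-E\epsilon^2$ and vanishes.

We conclude that $\sum_jEP_{ij}^4=O(1/M)$ uniformly in $i$, which proves the claim.

#### 4.2.2 Resolvents

The bound (19) is too weak to sum a Neumann series, so we use Watson's uniqueness argument for asymptotic expansions. Define

$$\Psi_M(s)=\frac1nE\sum_{i,j}W_{ij}(1/2)^3\,W_{ij}(s).$$

These functions are analytic and locally uniformly bounded on $\operatorname{Re}s>0$, and $\Psi_M(1/2)=\langle\mathbf W(1/2)\rangle_4^4$. By Hölder's inequality, a summand $\mathbf A$ of $\mathbf W(s)$ contributes at most $C\min\{\langle\mathbf A\rangle_2,\langle\mathbf A\rangle_4\}$ to $|\Psi_M(s)|$.

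Expand $\mathbf W(s)$ into $2^m$ signed products of resolvents. In each, apply

$$(s\mathbf I+\mathbf X)^{-1}=s^{-1}\mathbf I-s^{-1}\mathbf X(s\mathbf I+\mathbf X)^{-1}$$

to the leftmost remaining resolvent. Do this $L$ times, or until no resolvent remains.

The terms without resolvents sum to a polynomial that vanishes when $\mathbf N$ is replaced by $\mathbf N_0$. It is a sum of products that each contain $\mathbf N-\mathbf N_0$, so it is diffuse by Section 4.2.1.

There are at most $2^{m+L}$ other terms. For $\operatorname{Re}s\ge1$, each is $s^{-L}$ times a product of at most $L+m$ factors covered by (19), times a bounded matrix.

Every subsequential limit $\Psi$ of $\Psi_M$ therefore satisfies $|\Psi(s)|\le(CL/|s|)^L$ on $\operatorname{Re}s\ge1$, for every $L$. Optimizing over $L$ gives $|\Psi(s)|\le Ce^{-|s|/C}$.

A nonzero bounded analytic function on this half-plane satisfies $\int\log|\Psi(1+\jmath t)|\,(1+t^2)^{-1}dt>-\infty$ [19]. Hence $\Psi$ vanishes identically. By Montel's theorem, $\Psi_M(1/2)\to0$, which proves (16).

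### 4.3. Local averages do not depend on the input realization

Let $Y(i)$ be a fixed bounded Lipschitz function of the values of $(a,\zeta,\xi)$ in a fixed window around $i$. We show that

$$\langle E_\xi\mathbf Y-E\mathbf Y\rangle_2\to0. \tag{20}$$

Let $1\le k\le M$. Away from the wrap-around, $M(N_{i+k,j+k}-N_{ij})$ is a centered sum of $2k$ signed products of input samples. Its variance is at most $Ck$, by (3). The wrap-around affects $O(k)$ rows and columns, each of bounded mean-square norm. Thus

$$\langle\mathbf T-\mathbf Z^k\mathbf T\mathbf Z^{-k}\rangle_2\le4\langle\mathbf N-\mathbf Z^k\mathbf N\mathbf Z^{-k}\rangle_2\le C\sqrt{k/M}. \tag{21}$$

Regard $\mathbf m=E_\xi\mathbf Y$ as a function of $\mathbf T$. It is $C$-Lipschitz in the Frobenius norm, by (15). Since the law of $\boldsymbol\xi$ is invariant under $\mathbf Z$, we also have $\mathbf m[\mathbf Z^k\mathbf T\mathbf Z^{-k}]=\mathbf Z^k\mathbf m[\mathbf T]$.

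Let $\bar{\mathbf m}=\ell^{-1}\sum_{k=1}^{\ell}\mathbf Z^k\mathbf m$. By (21),

$$\langle\mathbf m-\bar{\mathbf m}\rangle_2\le C\sqrt{\ell/M}.$$

Each entry of $\bar{\mathbf m}$ is $C\ell^{-1/2}$-Lipschitz in $\mathbf T$. Moreover, differentials with respect to $\boldsymbol\xi'$ satisfy

$$\|d\mathbf T\|_F\le\frac{8}{M}\|\mathbf U\|\,\|d\mathbf U\|_F\le\frac{C\|\mathbf U\|}{\sqrt M}\|d\boldsymbol\xi'\|.$$

To bound $\|\mathbf U\|$, put $X(\omega)=\sum_{-M<t<n}x(t)e^{-\jmath t\omega}$. The Toeplitz structure and the Cauchy–Schwarz inequality for the coefficients of $X^2$ give

$$E\|\mathbf U\|^4\le E\max_\omega|X(\omega)|^4\le CM\int_{-\pi}^{\pi}E|X(\omega)|^4d\omega\le CM^3.$$

By (G1), $\operatorname{Var}\bar m(i)\le C\sqrt M/\ell$. The choice $\ell=\lfloor M^{3/4}\rfloor$ proves (20).

### 4.4. The nonlinearity does not refocus an impulse

Call a diagonal matrix *local* if its $i$th entry is a fixed bounded smooth function, with bounded gradient, of $(a,\xi)$ in a fixed window around $i$. The Jacobian of its diagonal with respect to $\boldsymbol\xi$ is then bounded.

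Consider a product

$$\mathbf W=\mathbf K_1\mathbf D_1\mathbf K_2\cdots\mathbf D_{m-1}\mathbf K_m,$$

where the $\mathbf D_k$ are local and each $\mathbf K_k$ is $\mathbf K$ times a fixed power of $\mathbf Z$. Let $\overline{\mathbf W}$ be obtained by replacing each $\mathbf D_k$ by $E\mathbf D_k$. We claim that

$$\langle E_\xi\mathbf W-\overline{\mathbf W}\rangle_2\to0,\qquad \mathbf W\text{ is diffuse.} \tag{22}$$

We use induction on $m$, in the spirit of asymptotic freeness [20]. The case $m=1$ is (16).

*Fluctuations.* For each $k$, write $\mathbf W=\mathbf W_k^-\mathbf D_k\mathbf W_k^+$. Then

$$\nabla W_{ij}=\sum_k\sum_l(W_k^-)_{il}(W_k^+)_{lj}\,\nabla(D_k)_{ll}. \tag{23}$$

The Jacobians and the $\mathbf W_k^+$ are bounded. The Cauchy–Schwarz inequality therefore gives

$$\|\nabla W_{ij}\|^4\le C\sum_k\sum_l(W_k^-)_{il}^4(W_k^+)_{lj}^2.$$

Sum over $i$ and $j$ and apply (G1). By the induction hypothesis,

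$$\langle\mathbf W-E_\xi\mathbf W\rangle_4^4\le C\sum_k\langle\mathbf W_k^-\rangle_4^4\to0.$$

*Means.* Write $\mathbf W=\mathbf K_1\mathbf D_1\mathbf V$, and split $\mathbf V=\mathbf V_k^-\mathbf D_k\mathbf V_k^+$ for $k\ge2$. By (G2) and (23),

$$E_\xi[\mathbf D_1\mathbf V]-E_\xi\mathbf D_1\,E_\xi\mathbf V=\sum_{k\ge2}\int_0^1E_{\xi,\xi^*}\big[(\mathbf Q_k\circ\mathbf V_k^-)\mathbf V_k^+\big]dt.$$

Here $\circ$ is the entrywise product, and

$$(Q_k)_{il}=\nabla(D_1)_{ii}(\boldsymbol\xi_t)\cdot\nabla(D_k)_{ll}(\boldsymbol\xi).$$

The matrix $\mathbf Q_k$ is a product of two bounded Jacobians. Hence

$$\langle\mathbf Q_k\circ\mathbf V_k^-\rangle_2\le\langle\mathbf Q_k\rangle_4\langle\mathbf V_k^-\rangle_4\to0.$$

We may replace $E_\xi\mathbf D_1$ by $E\mathbf D_1$ using (20), and $E_\xi\mathbf V$ by $\overline{\mathbf V}$ using the induction hypothesis. This proves the first part of (22). Since $\overline{\mathbf W}$ is diffuse by (16), the second part follows.

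Now let $\mathbf D=\operatorname{diag}\partial_a\varphi(a(i),\xi(i))$, which is local and has norm at most $\lambda$. In the series $\sum_m\mathbf K(\mathbf D\mathbf T)^m$, substitute $\mathbf T=\mathbf K+\sum_kH_k\mathbf Z^k$. Both sums can be truncated with arbitrarily small error in operator norm. Each remaining term is a product covered by (22), followed by a local diagonal matrix. Therefore

$$\mathbf J=\mathbf K(\mathbf I-\mathbf D\mathbf T)^{-1}\quad\text{is diffuse.} \tag{24}$$

### 4.5. The driving process is Gaussian

Differentiate (14) along a unit direction $\dot{\boldsymbol\xi}$. We obtain

$$\dot{\boldsymbol\zeta}=\mathbf J\operatorname{diag}(\partial_\xi\varphi)\,\dot{\boldsymbol\xi},\qquad \ddot{\boldsymbol\zeta}=\mathbf J\mathbf q,$$

where $q(l)$ is the Hessian of $\varphi$ applied twice to $(\dot a(l),\dot\xi(l))$. In particular, $\sum_l|q(l)|\le C$.

Let $\varrho_i$ be the largest absolute entry in rows $i,\dots,i+K$ of $\mathbf J$. By (24), $n^{-1}\sum_iE\varrho_i^2\to0$. The function $F=A_i+B_i$ satisfies

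$$E_\xi F=0,\qquad \|\nabla F\|\le C,\qquad \|\nabla^2F\|\le C\varrho_i.$$

Gaussian integration by parts also gives $|E_\xi[A_iB_i]|\le C\,E_\xi\varrho_i$.

We now follow Chatterjee's second-order Poincaré method [21]. Set

$$\Gamma=\int_0^1\nabla F(\boldsymbol\xi)\cdot E_{\xi^*}\nabla F(\boldsymbol\xi_t)\,dt.$$

By (G2), $E_\xi\Gamma=E_\xi F^2$, and for real $s$,

$$\frac{d}{ds}E_\xi e^{\jmath sF}=-s\,E_\xi[\Gamma e^{\jmath sF}].$$

By (G1), the conditional variance of $\Gamma$ is at most $C\,E_\xi\varrho_i^2$. Integrating over $0\le s\le1$ yields

$$\Big|E_\xi e^{\jmath F}-e^{-(E_\xi A_i^2+\|\mathbf c'\|^2)/2}\Big|\le C(E_\xi\varrho_i^2)^{1/2}. \tag{25}$$

Take $\mathbf c'=0$ and apply (20) to $\cos A_i$. Then (25) shows that the variance of $\exp(-E_\xi A_i^2/2)$, averaged over $i$, tends to zero. Since $E_\xi A_i^2\le C$, the same holds for the variance of $E_\xi A_i^2$.

We may thus replace $E_\xi A_i^2$ by $EA_i^2$ in (25), for any $\mathbf c'$. Taking expectations proves the averaged form of (10).

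### 4.6. Energy is conserved at every lag

By (15),

$$\frac1n\big|E[\mathbf a^T\mathbf Z^K\mathbf a-\mathbf p^T\mathbf Z^K\mathbf p]\big|\le C\langle\mathbf T^T\mathbf Z^K\mathbf T-\mathbf Z^K\rangle_2,$$

with $C$ independent of $\tau$ and of the input. By (21) and the rank bound in (12), the right side is at most

$$C\langle\mathbf I-\mathbf T^T\mathbf T\rangle_2+o(1)\le C\tau^{-1/2}+o(1).$$

Since $\tau$ is arbitrarily large, (11) follows. We have proved the main result.

**Theorem 2 (steady-state behavior).** *Assume (AX), (AN), and (AF). The system (4)–(5) has exactly one solution in law. As $M\to\infty$, the finite-dimensional distributions of the steady-state process $(e_a,v)$ of the filter (2) converge to those of this solution. For any initial weights,*

$$\lim_{M\to\infty}\ \lim_{i\to\infty}E[e_a^2(i)]=S,$$

*where $S$ is the variance of $e_a$ in (4)–(5).*

### 4.7. Examples

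#### 4.7.1 White input

Suppose that $r_k=0$ for all $k\ge1$. Then $e_a=g$, so (AG) holds in the limit, and (5) at lag zero is (1).

Conversely, any nonnegative root of (1) gives a solution of (4)–(5) in which $g$ is white with that variance. By uniqueness, the limiting error is white and (1) has exactly one nonnegative root. We denote this root by $S_G$.

#### 4.7.2 The LMS algorithm

For $f(e)=e$ and $\gamma<2$, equation (4) gives

$$e_a=\frac{1}{1+\gamma R}\,g-\frac{\gamma R}{1+\gamma R}\,v.$$

Relation (5) says that $e$ has spectrum

$$\frac{2\sigma_v^2}{2-\gamma}\operatorname{Re}\frac1{1+\gamma R},$$

where $\sigma_v^2=Ev^2$. Hence $S=\gamma\sigma_v^2/(2-\gamma)$, in agreement with (1), and $g$ has spectrum $S\Phi$.

For colored input, however, $e_a(i)$ contains a nonzero multiple of a past noise sample as an independent summand. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. Thus (AG) fails even for LMS, whenever the input is colored and the noise is not Gaussian.

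#### 4.7.3 Small step sizes

Fix the input, the noise, and $\bar\gamma$. Suppose that $f$ has bounded second and third derivatives and that $\bar f'(0)>0$.

By (8) and (4), $\|e_a\|_{L^4}=O(\sqrt\gamma)$ and $\|e_a-g\|_{L^4}=O(\gamma)$. We can therefore couple $e_a$ to $z\sim N(0,S)$ with $\|e_a-z\|_{L^4}=O(\gamma)$.

The even function

$$a\mapsto2a\bar f(a)-2\bar f'(0)a^2-\gamma Ef^2(a+v)$$

has derivative $O(|a|^3+\gamma|a|+\gamma a^2)$. By Hölder's inequality, its expectations at $e_a$ and at $z$ differ by $O(\gamma^{5/2})$. Since $e_a$ satisfies (5) at lag zero, $S$ satisfies (1) up to this error.

The difference of the two sides of (1) has derivative $2\bar f'(0)+O(\gamma)$ in $S$, on the range $S=O(\gamma)$. It follows that

$$S=S_G+O(\gamma^{5/2}).$$

Under these conditions, (1) is correct through second order in the step size for inputs of any color.

## 5. INPUT COLOR AND THE CHOICE OF THE NONLINEARITY

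The agreement in Section 4.7.3 is not uniform in the noise. We now consider impulsive noise, a main reason for using an error nonlinearity.

Let $0<\gamma\le1$. Let $f$ be odd, strictly increasing, and 1-Lipschitz, with

$$f'(0)=1,\qquad f(e)\to\infty\quad\text{and}\quad f(e)/e\to0\quad\text{as }e\to\infty. \tag{26}$$

The last entry of Table 1 is an example. Fix $\Lambda>0$, and for large $A$ let

$$v\sim(1-\pi_A)N(0,A^{-2})+\pi_AN(0,A^2),\qquad \pi_A=\Lambda/Ef^2(A\xi).$$

As $A\to\infty$, we have $v\to0$ in probability, $Ef^2(v)\to\Lambda$, and $E|f(v)|\to0$.

### 5.1. The value predicted by the Gaussian assumption

Both the true error $e_a(i)$ and the variable $z\sim N(0,S_G)$ are variables $X$, independent of the current noise sample, that satisfy

$$2E[Xf(X+v)]=\gamma Ef^2(X+v).$$

Put $\delta=f(X+v)-f(v)$, which lies between $0$ and $X$. The balance becomes

$$E[2X\delta-\gamma\delta^2]=\gamma Ef^2(v)+2\gamma E[\delta f(v)]. \tag{27}$$

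Suppose that $EX^2$ stays bounded as $A\to\infty$. By independence,

$$|E[\delta f(v)]|\le E|X|\,E|f(v)|\to0,\qquad E(\delta-f(X))^2\le E\min\{4v^2,X^2\}\to0.$$

With $Q(a)=2af(a)-\gamma f^2(a)$, equation (27) then gives

$$EQ(X)\to\gamma\Lambda. \tag{28}$$

For $X=z$, the variance does stay bounded. Indeed, $\delta^2\le X\delta$, so (27) and the Cauchy–Schwarz inequality bound $E[X\delta]$. On the other hand,

$$E[X\delta]\ge P(|v|\le1)\,E\big[|X|(|f(X)|-2)_+\big],$$

and the last expectation diverges with the variance of a Gaussian $X$.

Finally, $af(a)\le Q(a)\le(2-\gamma)a^2$, and $Q(a)/a^2\to2-\gamma$ as $a\to0$. Hence (28) implies

$$\limsup_{A\to\infty}S_G\le(1+o(1))\frac{\gamma\Lambda}{2-\gamma}\qquad\text{as }\Lambda\to0. \tag{29}$$

### 5.2. The true value

We seek a lower bound on $\liminf S$, so we may work along a sequence of values of $A$ for which $S$ is bounded. Fix a threshold $K$.

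For moderate errors, (28) gives

$$(2-\gamma)E[e_a^2;\,|e_a|\le K]\ge\gamma\Lambda-2S\sup_{a>K}\frac{f(a)}a-o(1). \tag{30}$$

For large errors we use the feedback term in (4). By Section 5.1,

$$f(e(j))=f(v(j))+f(e_a(j))+o(1)\quad\text{in mean square.}$$

By (26), the variables $f^2(e_a(j))$ are uniformly integrable. Since $f(v(l))$ is bounded in $L^2$ and tends to zero in $L^1$, it follows that $E[f(e_a(j))f(v(l))]\to0$ for all $j$ and $l$.

The process $g$ is independent of the noise, and the $r_k$ are summable. Equation (4) therefore yields

$$E[e_a(0)f(v(-k))]\to-\gamma r_k\Lambda,\qquad k\ge1.$$

This limit is unchanged if $e_a(0)$ is restricted to the event $|e_a(0)|>K$, because $E|f(v)|\to0$. The variables $f(v(-k))$ are orthogonal, with variances tending to $\Lambda$. Bessel's inequality gives

$$\liminf E[e_a^2;\,|e_a|>K]\ge\gamma^2\Lambda\sum_{k\ge1}r_k^2.$$

Combining this with (30) and letting $K\to\infty$, we find

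$$\liminf_{A\to\infty}S\ge\frac{\gamma\Lambda}{2-\gamma}+\gamma^2\Lambda\sum_{k\ge1}r_k^2.$$

Comparison with (29), for small $\Lambda$ and large $A$, proves the next theorem.

**Theorem 3 (failure of the Gaussian formula).** *Let the input satisfy (AX) and have $r_k\ne0$ for some $k\ge1$. Let $0<\gamma\le1$ and $\gamma<\bar\gamma<2$. Let $f$ be odd, strictly increasing, and 1-Lipschitz, and let it satisfy (26). For every $c$ such that*

$$1<c<1+\gamma(2-\gamma)\sum_{k\ge1}r_k^2,$$

*there is a mixture of two zero-mean Gaussian noise densities for which the filter (2) satisfies*

$$\lim_{M\to\infty}\ \lim_{i\to\infty}E[e_a^2(i)]>c\,S_G.$$

*In particular, the limiting a priori error is not Gaussian.*

**Remarks.** (1) For a first-order autoregressive input with pole $\rho$ and $\gamma=1$, the upper limit for $c$ is $1/(1-\rho^2)$. It is about 10 dB at $\rho=0.95$ and is unbounded as $\rho\to1$.

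(2) The mechanism is visible in (4). With colored input, a noise impulse is followed by a short burst of large a priori errors. A sublinear nonlinearity dissipates little of the energy in this burst. With white input, the same energy is spread thinly over time, at amplitudes where $f$ is nearly linear.

(3) For white input and $S>0$, Theorem 2 justifies the design of [1] in the following sense. Let $I_e$ be the Fisher information of the density $p_e$ of $e$. Gaussian integration by parts in (1) and the Cauchy–Schwarz inequality give

$$2SI_e\ge\gamma E[f'(e)],$$

with equality exactly when $f$ is proportional to $-p_e'/p_e$. For colored input, (1) is not in general the correct objective, and an exact design must be based on (4)–(5). We do not solve that optimization here.

## 6. CONCLUSION

Under (AX), (AN), and (AF), the steady-state a priori error of a long delay-line filter is a Gaussian process plus a feedback term set by the input correlations. Energy conservation at every frequency determines its law uniquely. For white input the feedback term vanishes, and the formula of [1] is exact in the limit. For colored input the formula can be wrong by an arbitrarily large factor.

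The proof uses the symmetry of the noise, its Poincaré inequality, and the dissipativity of each update. The sign and LMF algorithms, nonmonotone nonlinearities, and binary or asymmetric noise are not covered.
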